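# The Exact Power of Pretend Priors in Online Learning with Unknown Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Schapire (2014) make a fixed-horizon minimax algorithm adaptive by averaging it over a "pretend prior" on the horizon. For a power-law prior, they bound the regret by about three times the fixed-horizon value. We show that neither a sharper analysis nor a different prior can improve this. Every prior loses a factor of at least $\kappa^*=2.987\ldots$, the minimum of their bound, and their bound is exact for each power law. This holds in every finite-dimensional linear game whose losses range over a norm ball. It therefore covers Hedge with any number of actions, where the minimax algorithm is not known explicitly. It also holds for basis vector losses. The proof combines a structural theorem on minimax play with a sharp inequality for the gaps of a random set. If the weights on horizons may change arbitrarily with time, the best factor in each of these games is exactly $2$.

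## 1. Introduction

We study how well a learner who does not know the horizon can do by averaging the plays that would be optimal if it did.

This approach is due to Luo and Schapire (2014). Their learner fixes a distribution $Q$ on the horizon $T$. On round $t$ it plays the expectation, given $T\ge t$, of the minimax play for horizon $T$. For $Q(T)\propto T^{-d}$ with $d>3/2$, they prove that a fixed-horizon bound $c\sqrt T$ becomes a bound $(\kappa(d)+o(1))c\sqrt T$ valid at all times, where

$$\kappa(d)=\sqrt\pi\,(d-1)^2\,\frac{\Gamma(d-3/2)}{\Gamma(d)} .$$

The minimum is $\kappa^*=2.987\ldots$, attained near $d=2.35$.

There are three reasons to expect that the method can do better. Power laws form a small family, and a prior could have atoms or oscillate across scales. The analysis charges the learner as though it were restarting, although it retains its whole history. Finally, the analysis uses almost nothing about the particular game.

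Our main result, Theorem 3, rules out all three improvements. In each game that we consider, every prior loses a factor of at least $\kappa^*$, and the power law with exponent $d$ loses exactly $\kappa(d)$.

The proof has to overcome two difficulties. First, the algorithms being averaged have no known formula, and one loss sequence must be nearly worst for all of them at once. We use an exchange argument to find a single line through the origin on which this is possible. Second, the resulting cost is not convex in the prior, so first-order optimality of a power law proves nothing. We establish global optimality with a barrier built from Pareto distributions.

We then identify the source of the loss. A doubling trick with a random offset has factor below $2.49$, so in the worst case it beats every pretend prior. If the weights on horizons need not be the conditionals of one prior, the optimal factor is $2$, again in every one of our games.

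Section 2 sets up the games, and Section 3 studies their fixed-horizon solutions. Section 4 gives a lower bound for arbitrary weights. Section 5 proves the main result, and Section 6 compares priors with the alternatives. Proofs not given in the text are in the appendices.

**Related work.** For two actions, Luo and Schapire (2014) showed that every algorithm loses a factor of at least $\sqrt2$. Harvey et al. (2020) found the optimal anytime regret in that case, about $0.653\sqrt T$, against $0.399\sqrt T$ for a known horizon. Cai et al. (2026) showed that the factor tends to $1$ as the number of actions grows. They combine copies of exponential weights, using weights learned from the losses. These results concern unrestricted learners, and we know of no earlier lower bound for pretend priors in general.

The closest lower bound is that of Gravin et al. (2017). For a fixed horizon and an even number $N$ of actions, they prove asymptotic regret at least $\frac23\sqrt{(T\ln N)/2}$ for exponential weights with random, time-dependent learning rates. Their adversary loops near a tie and leaves along a straight line at a random time. We borrow this outline. Alternating losses also appear in Examples 2 and 3 of Luo and Schapire (2014). Both papers work with explicit formulas for the learner.

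Such formulas are unavailable here. Drenska and Kohn (2020) describe the limiting value of Hedge by a nonlinear differential equation, which has been solved only for up to five actions. For six or more, Calder and Drenska (2026) show that no rank-ordered move is optimal at every state, and they leave $C^2$ regularity open. Our argument does not need that regularity. Its use of translated copies of an optimal trajectory is familiar from the theory of Bellman equations (Krylov, 1980).

## 2. Repeated Games and Schedules

Let $S\subset\mathbb R^N$ be a compact convex set with more than one point, and let $\mathbf{LS}\subset\mathbb R^N$ be the loss space. On round $t$ the learner picks $x_t\in S$, the adversary picks $Z_t\in\mathbf{LS}$, and the learner pays $x_t\cdot Z_t$. Put

$$L_t=\sum_{s\le t}x_s\cdot Z_s,\qquad M_t=\sum_{s\le t}Z_s,\qquad \phi(M)=\max_{x\in S}(-x\cdot M).$$

The regret after $t$ rounds is $L_t+\phi(M_t)$. Throughout, a *game* is of one of two kinds.

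- In a *symmetric game*, $\mathbf{LS}$ is the unit ball of a norm $\|\cdot\|$, and $S$ is arbitrary. This includes linear optimization on $\ell_p$ balls. It includes Hedge with losses in $[0,1]^N$, after subtracting $1/2$ from every loss.
- In the *basis vector game*, $S$ is the simplex and $\mathbf{LS}=\{e_i-\mathbf 1/N: i\le N\}$. Here $\|\cdot\|$ is Euclidean.

These centerings change neither the regret nor the minimax plays.

The value function is given by $V(M,0)=\phi(M)$ and

$$V(M,r)=\min_{x\in S}\max_{Z\in \mathbf{LS}}\big(x\cdot Z+V(M+Z,r-1)\big). \tag{1}$$

Let $x^r(M)$ be an arbitrary minimizer.

A *schedule* is a sequence of random positive integers $r_1,r_2,\ldots$ whose distributions do not depend on the losses. We think of $r_t$ as a guess of the number of rounds left. A schedule defines the deterministic algorithm

$$x_t=\mathbb E\big[x^{r_t}(M_{t-1})\big].$$

A *prior* is a distribution $Q$ on the positive integers with unbounded support. Its schedule gives $r_t$ the law of $T-t+1$ conditioned on $T\ge t$. We measure a schedule by its asymptotic scaled regret

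$$\rho=\limsup_{T\to\infty}\ \sup_{Z_1,\ldots,Z_T}\frac{L_T+\phi(M_T)}{V(0,T)} .$$

We write $\vee$ and $\wedge$ for maximum and minimum. Constants in $O(\cdot)$ depend only on the game and on any subscripts shown.

## 3. Minimax Play for a Fixed Horizon

In a symmetric game, a *fair move* is a loss $\sigma v$, where $v\in\mathbf{LS}$ and $\sigma$ is a uniform random sign. In the basis vector game it is a uniform draw from $\mathbf{LS}$. Let $W(M,0)=\phi(M)$, and let $W(M,r)$ be the maximum of $\mathbb E\,W(M+Z,r-1)$ over fair moves $Z$. For the basis vector game, Theorem 1 of Luo and Schapire (2014) gives

$$V=W,\qquad x^r(M)\cdot Z=V(M,r)-V(M+Z,r-1)\quad\text{for all }Z\in\mathbf{LS}. \tag{2}$$

We first collect some facts that hold more generally.

**Proposition 1.** *Every game has the following properties. The first three also hold for $W$, with the same function $U$.*

*Property 1. $V(\cdot,r)$ is convex, and $V(M+Y,r)\le V(M,r)+\phi(Y)$. In particular, it is Lipschitz uniformly in $r$.*

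*Property 2. $0\le V(M,r)-V(M,r-1)\le V(0,r)/r$.*

*Property 3. There is a convex function $U$, with $c:=U(0)>0$, such that*

$$\sup_M\big|V(M,r)-\sqrt r\,U(M/\sqrt r)\big|=o(\sqrt r).$$

*Property 4. If $\phi$ is differentiable at $z$, then $U(sz)-\phi(sz)\to0$ as $s\to\infty$.*

Thus $V(0,T)\sim c\sqrt T$. Convexity of $U$ also gives, for $0<s<s'$,

$$\sqrt{s'}\,U(M/\sqrt{s'})-\sqrt s\,U(M/\sqrt s)\le c(\sqrt{s'}-\sqrt s). \tag{3}$$

In the limit, therefore, one round is worth at most $c/(2\sqrt r)$ to the adversary when $r$ rounds remain. The next theorem will let the adversary collect this amount for many values of $r$ at once.

**Theorem 1.** *In a symmetric game, for every $\delta>0$ there are $v\in\mathbf{LS}$, $\lambda\in(0,\delta)$ and $K_0$ such that, for all $K\ge K_0$ and all $r\ge1$,*

$$\big(x^r(-Kv)-x^r(Kv)\big)\cdot v\ \ge\ 2c\min\{K/\sqrt r,\lambda\}-\delta\lambda .$$

The important point is that $v$ does not depend on $r$. The proof rests on the fact that loss vectors commute: a move that the optimal adversary is nearly certain to use later can be used immediately at little cost.

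## 4. Playing against a Schedule

The adversary has two ways to profit. Hovering near the origin earns about $c/(2\sqrt r)$ per round, which punishes small guesses. Leaving in a fixed direction earns about $c\sqrt r$ once, which punishes large guesses. To express this, let $m=m(n)=\lceil n^{3/4}\rceil$ and define

$$I_a(n)=\frac1{\sqrt n}\sum_{t=1}^n\mathbb E\frac1{2\sqrt{r_t\vee an}},\qquad J_b(n)=\frac1{m\sqrt n}\sum_{t=n+1}^{n+m}\mathbb E\sqrt{r_t\wedge bn}.$$

**Theorem 2.** *For every game, every schedule and all $a,b>0$,*

$$\rho\ \ge\ \limsup_{n\to\infty}\big(I_a(n)+J_b(n)\big).$$

The right-hand side does not involve the game. This is why the constants below are the same for all of our games.

## 5. A Lower Bound for Every Prior

We can now state the main result.

**Theorem 3.** *In every game, every prior has $\rho\ge\kappa^*$. For each $d>3/2$, the prior $Q(T)\propto T^{-d}$ has $\rho=\kappa(d)$.*

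The proof uses a description of priors by random sets. Let $\mathcal R$ contain $0$, and let it contain each integer $t\ge1$ independently with probability $q_t$. Put $q_0=1$ and $\nu(t)=\min\{i\in\mathcal R:i>t\}$.

If $q_t=Q(T=t\mid T\ge t)$, then $\nu(t-1)$ has the law of $T$ given $T\ge t$. We may therefore take

$$r_t=\nu(t-1)-t+1. \tag{4}$$

This $\mathcal R$ is the classical process of record values of $Q$ (Shorrock, 1972).

A *gap* of $\mathcal R$ is an interval between consecutive elements. The expected sum of the square roots of the lengths of the gaps that start by time $t$ is

$$B_t=\sum_{i=0}^t q_i\,\mathbb E\sqrt{\nu(i)-i}.$$

Theorem 4 of Luo and Schapire (2014) bounds the regret at time $t$ by the same sum with $V(0,\cdot)$ in place of the square root. Its hypothesis, $V(M,r)\ge V(M,0)$, holds by Property 2.

The following inequality is the core of the lower bound.

**Theorem 4.** *Let $q_1,q_2,\ldots\in[0,1]$ be arbitrary, let $0<C<\kappa^*$, and let $1\le n\le n'$ be integers. If $B_t\le C\sqrt t$ for all $n\le t\le n'$, then*

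$$n'/n\le C^{\,2\kappa^*/(\kappa^*-C)}.$$

We begin by constructing a barrier. For $0\le x\le y$ write $h(y,x)=\sqrt{y^2-x^2}$. This function is concave in each argument and increasing in $y$.

For $k>1$, let $Y_k$ have the Pareto law $\Pr[Y_k>y]=y^{-k}$ on $[1,\infty)$, and let $g_k=\mathbb E\sqrt{Y_k^2-1}$. Two beta integrals give

$$g_k=\frac{\sqrt\pi\,\Gamma(\frac{k-1}2)}{2\,\Gamma(\frac k2)},\qquad \mathbb E\,(Y_k^2-1)^{-1/2}=(k-1)g_k . \tag{5}$$

In particular $kg_k=\kappa(1+k/2)\ge\kappa^*$. Also, $(k-1)g_k$ increases with $k$, because $Y_k$ decreases stochastically.

**Lemma 1.** *Let $\theta=C/\kappa^*\in(0,1)$ and $A>0$. There is a continuous function $\Phi(z,x)\ge0$ on $(0,A)\times[0,A]$, nondecreasing in $z$, with*

$$\Phi(z,0)=A^{1-\theta}z^\theta,\qquad \Phi(z,x)\le h(A,x).$$

*For each $x$ and all but at most two values of $z$, the derivative $\partial_z\Phi(z,x)$ exists and satisfies*

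$$\partial_z\Phi(z,x)\,\Phi(z,y)\ \ge\ C\big(\Phi(z,x)-h(y,x)\big)\qquad\text{for all }y\in[x\vee z,A]. \tag{6}$$

*Proof.* For $0<z<\mu$ put $k=\mu/(\mu-z)$, so that $zY_k$ has minimum $z$ and mean $\mu$. Define

$$F(x)=F(z,\mu;x)=\begin{cases}\mathbb E\,h(zY_k,x)& x\le z,\\ (k-1)g_k\,(\mu-x)_+& x\ge z.\end{cases}$$

Both expressions equal $zg_k$ at $x=z$, and $F(0)=\mu$. We need three facts about $F$.

(a) We have $F(x)\le h(\mu,x)$ for $x\le\mu$. For $x\le z$ this is Jensen's inequality. On $[z,\mu]$, the function $F$ is linear, $h(\mu,\cdot)$ is concave, and the inequality holds at both ends.

(b) For fixed $\mu$ and $x$, $F$ is nondecreasing in $z$. While $z\le x$, this follows because $(k-1)g_k$ increases. Now let $x\le z_1<z_2$. The two Pareto laws have equal means, and their survival functions cross once, with the first having the heavier tail. The second therefore gives a larger expectation to the concave function $h(\cdot,x)$.

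(c) Let $D=\partial_z+(\mu/z)\partial_\mu$, which is differentiation in $z$ with $k$ fixed. For $x<z$ we have $F(x)=kz^k\int_z^\infty h(y,x)y^{-k-1}dy$. Hence

$$DF(x)=\begin{cases}(k/z)\big(F(x)-h(z,x)\big)&x<z,\\ kg_k& z<x<\mu,\\ 0&x>\mu.\end{cases}$$

Now set $\mu=A^{1-\theta}z^\theta\in(z,A)$ and $\Phi(z,x)=F(z,\mu;x)$. The bound $\Phi\le h(A,x)$ follows from (a). Unless $z=x$ or $\mu=x$, fact (b) gives

$$\partial_z\Phi=(1-\theta)\,\partial_zF+\theta\,DF\ \ge\ \theta\,DF\ \ge\ 0 .$$

To prove (6), we may assume that its right-hand side is positive. Then $y<\mu$ by (a). Put $w=x\vee z$. In both of the relevant cases of (c),

$$DF(x)\,F(y)=kg_k\,\frac{\mu-y}{\mu-w}\,\big(F(x)-h(w,x)\big)\ \ge\ kg_k\big(F(x)-h(y,x)\big).$$

The inequality holds because $F(x)-h(\cdot,x)$ is convex on $[w,\mu]$ and nonpositive at $\mu$. Since $\theta kg_k\ge C$, this proves (6). ∎

*Proof of Theorem 4.* Take $A=\sqrt{n'+1}$. For $n\le t\le n'$, let

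$$z_t=B_t/C\in(0,\sqrt t\,],\qquad G_t(x)=\mathbb E\sqrt{\nu(t)-x^2}.$$

The gaps that start by time $t$ have total length $\nu(t)$. So $G_t(0)\le B_t<\infty$, by subadditivity of the square root. We show by backward induction that

$$G_t(x)\ge\Phi(z_t,x)\qquad\text{for }0\le x\le\sqrt t. \tag{7}$$

For $t=n'$ this holds because $G_{n'}(x)\ge h(A,x)$.

Suppose that (7) holds at some $t>n$, and put $y=\sqrt t$. For $p\in[0,q_t]$ and $x\le y$, define

$$G^p(x)=(1-p)G_t(x)+p\,h(y,x),\qquad z^p=z_t-p\,G_t(y)/C .$$

At $p=q_t$ these equal $G_{t-1}(x)$ and $z_{t-1}$. Throughout, $0<z^p\le y$.

First consider $x=y$. By (6), $\Phi(\cdot,y)$ has slope at least $C$ wherever it is positive on $(0,y]$. So either $\Phi(z^p,y)=0$, or

$$\Phi(z^p,y)\le\Phi(z_t,y)-p\,G_t(y)\le(1-p)G_t(y).$$

In both cases $\Phi(z^p,y)\le G^p(y)$.

For general $x$, let $E(p)=G^p(x)-\Phi(z^p,x)$. For all but finitely many $p$, the bound just proved and (6) give

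$$(1-p)E'(p)=h(y,x)-G^p(x)+\frac{\partial_z\Phi(z^p,x)\,G^p(y)}C\ \ge\ -E(p).$$

Thus $E(p)/(1-p)$ is nondecreasing. Since $E(0)\ge0$, we get $E(q_t)\ge0$, using continuity if $q_t=1$. This proves (7) at $t-1$.

Finally, (7) at $t=n$ and $x=0$ gives $Cz_n\ge G_n(0)\ge A^{1-\theta}z_n^\theta$. Therefore

$$C\ge(A/z_n)^{1-\theta}\ge(n'/n)^{(1-\theta)/2}. \qquad∎$$

Theorem 2 does not see very short or very long gaps. To connect it with Theorem 4, we round $\mathcal R$ at a scale where rounding costs little.

*Proof of Theorem 3.* Suppose that a prior has $\rho<C<\kappa^*$, and represent its schedule by (4). Fix an integer $\Lambda>C^{2\kappa^*/(\kappa^*-C)}$ and a large integer $\ell$, and then take $n$ large. Write

$$\Sigma(w)=\sum_{t\le\Lambda n}\mathbb E\frac1{2\sqrt{r_t\vee w}},\qquad w_0=\lceil16^{-\ell}n\rceil .$$

Theorem 2 gives $\Sigma(w_0)\le3\sqrt{\Lambda n}$. So some $w\in\{w_0,4w_0,\ldots,4^{\ell-1}w_0\}$ satisfies

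$$\Sigma(w)-\Sigma(4w)\le3\sqrt{\Lambda n}/\ell,\qquad w\le4^{-\ell}n .$$

Form $\mathcal R'$ by rounding each element of $\mathcal R$ up to a multiple of $w$ and adding all integers above $\Lambda n$. Its membership indicators are again independent. Let $B'_t$ be its gap sums, and let $H=|\mathcal R'\cap[0,\Lambda n]|$.

We first bound $H$. Each point of $\mathcal R'$ in $(w,\Lambda n]$ comes from some $i\in\mathcal R$ with $i>w$, and the $w$ rounds in $(i-w,i]$ have $r_t\le w$. A round is counted in this way by at most two points. So at least $w(H-2)/2$ rounds have $r_t\le w$. Each contributes $1/(4\sqrt w)$ to the difference defining $\Sigma(w)-\Sigma(4w)$. Consequently

$$\sqrt w\;\mathbb EH\le24\sqrt{\Lambda n}/\ell+2^{1-\ell}\sqrt n. \tag{8}$$

Next, for $n\le t\le\Lambda n$, let

$$\Xi_t=\sum_{s\le t}\frac1{2\sqrt{r_s\vee w}}+\sqrt{r_{t+1}\wedge2\Lambda n}.$$

By (4), $r_s\ge r_{t+1}-m(t)$ for $t<s\le t+m(t)$. Theorem 2 with $a=16^{-\ell}/\Lambda$ and $b=2\Lambda$ therefore gives $\mathbb E\,\Xi_t\le(\rho+o(1))\sqrt t$, uniformly over these $t$.

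Consider a gap of $\mathcal R$ that has length $g$, starts by time $t$, and extends $u\ge0$ rounds beyond $t$. On its rounds up to $t$, the guesses are $g,g-1,\ldots,u+1$. Its contribution to $\Xi_t$ is thus at least

$$\big(\sqrt g-\sqrt{u+w}\big)_++\sqrt{u\wedge2\Lambda n}\ \ge\ \big(\sqrt{g\wedge2\Lambda n}-\sqrt w\big)_+ .$$

Match a gap of $\mathcal R'$ starting at $i'\le t$ with the gap of $\mathcal R$ starting at the last element of $\mathcal R\cap[0,i']$. This matching is injective, and matched lengths satisfy $g'\le(g+w)\wedge2\Lambda n$. Hence

$$B'_t\le\mathbb E\,\Xi_t+2\sqrt w\;\mathbb EH .$$

By (8), taking $\ell$ and then $n$ large makes $B'_t\le C\sqrt t$ throughout $[n,\Lambda n]$. This contradicts Theorem 4, so $\rho\ge\kappa^*$.

Now take $Q(T)\propto T^{-d}$ and put $k=2(d-1)$. Then $r_t/t$ converges in law to $Y_k^2-1$. In Theorem 2, let $n\to\infty$, and then let $a\to0$ and $b\to\infty$. By (5),

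$$\rho\ge\mathbb E(Y_k^2-1)^{-1/2}+\mathbb E(Y_k^2-1)^{1/2}=kg_k=\kappa(d).$$

For the converse, Luo and Schapire (2014, proof of Theorem 5) show that $q_t\le(d-1)/t$ and $B_t\le(\kappa(d)+o(1))\sqrt t$. For every $\varepsilon>0$ we have $V(0,r)\le(c+\varepsilon)\sqrt r+O_\varepsilon(1)$. Their Theorem 4 then bounds the regret by $(c+\varepsilon)B_t+O_{\varepsilon,d}(\ln t)$. Thus $\rho\le\kappa(d)$. ∎

## 6. Comparisons and Consequences

### 6.1 Restarting

The quantity $cB_t$ is also the usual leading-order bound for a learner that restarts the minimax algorithm at each point of $\mathcal R$. Theorem 3 shows that a power-law prior gains nothing over this bound by keeping its history.

Restart times that are dependent do better. We use the random offset familiar from online search (Kao et al., 1996). Restart after rounds $t_i=\lceil5^{i+\chi}\rceil$, $i\ge0$, where $\chi$ is uniform on $[0,1]$, and play the average over $\chi$. By Property 2, each run has regret at most $V(0,t_{i+1}-t_i)\sim2c\sqrt{t_i}$, whether or not it is completed. Moreover,

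$$\mathbb E\sum_{t_i\le T}\sqrt{t_i}\ \sim\ \int_1^T\frac{ds}{\sqrt s\,\ln5}\ \sim\ \frac{2\sqrt T}{\ln 5}.$$

The scaled regret is therefore at most $4/\ln5<2.49$, which is less than that of every pretend prior.

### 6.2 Dropping the Prior

A prior ties together the weights used on different rounds. Removing this constraint helps, by an amount we can determine.

**Theorem 5.** *In every game, the infimum of $\rho$ over all schedules is $2$.*

Requiring the weights to come from one prior thus costs a factor of exactly $\kappa^*/2\approx1.49$. To go below $2$ by averaging minimax plays, the weights must depend on the observed losses.

We have not determined the best ratio for unrestricted learners. We also do not know whether Theorem 3 extends to asymmetric loss spaces other than the basis vectors.

## References

Abernethy, J., Agarwal, A., Bartlett, P. L., and Rakhlin, A. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

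Cai, Y., Gupta, V., Jiang, Y., Liaw, C., Mehta, A., Velegkas, G., and Wang, D. Prediction with expert advice: Anytime regret with many experts matches the fixed-time constant. arXiv:2609.27206, 2026.

Calder, J. and Drenska, N. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.

Drenska, N. and Kohn, R. V. Prediction with expert advice: A PDE perspective. *Journal of Nonlinear Science*, 30, 2020.

Gravin, N., Peres, Y., and Sivan, B. Tight lower bounds for multiplicative weights algorithmic families. In *ICALP*, 2017.

Harvey, N. J. A., Liaw, C., Perkins, E., and Randhawa, S. Optimal anytime regret with two experts. In *FOCS*, 2020.

Kao, M.-Y., Reif, J. H., and Tate, S. R. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131, 1996.

Krylov, N. V. *Controlled Diffusion Processes*. Springer, 1980.

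Luo, H. and Schapire, R. E. Towards minimax online learning with unknown time horizon. In *ICML*, 2014.

Peng, S. *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, 2019.

Shorrock, R. W. On record values and record times. *Journal of Applied Probability*, 9, 1972.

## A. Proof of Proposition 1

We use the dual form of the game, as in Abernethy et al. (2009). The minimax theorem turns (1) into

$$V(M,r)=\sup\big\{\mathbb E\,V(M+Z,r-1)-\phi(\mathbb EZ)\big\}, \tag{9}$$

where the supremum is over finitely supported laws of $Z$ on $\mathbf{LS}$. Restricting to fair moves gives the recursion for $W$, so $W\le V$. Property 1 follows by induction for both functions. A fair move and Jensen's inequality give the first inequality of Property 2.

For the second inequality, unroll (9). Then $V(M,r)$ is the supremum of

$$\mathbb E\Big[\phi(M+Y)-\sum_{t\le r}\phi(\bar Z_t)\Big],\qquad Y=\sum_{t\le r}Z_t,\quad \bar Z_t=\mathbb E[Z_t\mid\mathcal F_{t-1}],$$

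over filtrations and adapted sequences. An adversary with $r-1$ rounds can follow such a sequence, drawing $Z_j$ privately and skipping it. Average over $j$, and use convexity and then subadditivity of $\phi$:

$$\begin{aligned}V(M,r-1)&\ge\mathbb E\Big[\phi\big(M+\tfrac{r-1}rY\big)-\tfrac{r-1}r\sum_t\phi(\bar Z_t)\Big]\\&\ge\mathbb E\Big[\phi(M+Y)-\sum_t\phi(\bar Z_t)\Big]-\frac1r\,\mathbb E\Big[\phi(Y)-\sum_t\phi(\bar Z_t)\Big].\end{aligned}$$

The last expectation is at most $V(0,r)$. Taking the supremum proves Property 2. The same proof works for $W$.

For Property 3 we use the central limit theorem of Peng (2019, Chapter 2), in the following form. Let $\mathcal P$ be a family of mean-zero laws on a common bounded subset of $\mathbb R^N$. Define

$$\mathcal E_r(\psi)=\sup\mathbb E\,\psi\big((Z_1+\dots+Z_r)/\sqrt r\big),$$

where the conditional law of each $Z_t$ given the past lies in $\mathcal P$. For Lipschitz $\psi$, the sequence $\mathcal E_r(\psi)$ converges. Its limit depends on $\mathcal P$ only through the function $A\mapsto\sup_{\mathcal P}\mathbb E[Z^\top AZ]$ on symmetric matrices.

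Apply this to fair moves and $\psi=\phi(y+\cdot)$. Since $\phi$ is positively homogeneous, $W(\sqrt r\,y,r)/\sqrt r$ converges to a convex function $U(y)$. Repeating one fair move along which $\phi$ is not linear shows that $U(0)>0$.

The convergence is uniform in $y$. Indeed, the second moments are bounded, so the functionals $\mathcal E_r$ are uniformly Lipschitz for the norm $\sup_w|\psi(w)|/(1+\|w\|^2)$. The functions $\phi(y+\cdot)-\phi(y)$ form a totally bounded set in this norm, by the Arzelà–Ascoli theorem.

This proves Property 3 for $W$, and hence for $V$ in the basis vector game. In a symmetric game, Property 1 and Jensen's inequality bound the expression in (9) by

$$\mathbb E\,V(M+Z-\mathbb EZ+\sigma\,\mathbb EZ,\ r-1),$$

where $\sigma$ is an independent sign. The increment here has mean zero and second-moment matrix $\mathbb E[ZZ^\top]$. The family of these increments and the family of fair moves thus give the same function $A\mapsto\max_{v\in\mathbf{LS}}v^\top Av$. So $V$ lies between two value functions with the same uniform limit.

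For Property 4, consider the functions $\phi(sz+\cdot)-\phi(sz)-\nabla\phi(z)\cdot(\cdot)$. They are uniformly Lipschitz and tend to zero locally uniformly as $s\to\infty$. Hence they tend to zero in the norm above. The linear term has mean zero under fair moves, and the property follows. ∎

## B. Proof of Theorem 1

Fix a small $\eta\le1/4$. Cover $\mathbf{LS}$ by $p$ balls of radius $\eta$ with centers $v_1,\ldots,v_p\in\mathbf{LS}$. A convex function is differentiable almost everywhere, so we may assume that $\phi$ is differentiable at every $\pm v_i$. The constants in $O(\cdot)$ below do not depend on $\eta$ or $p$.

Let $n$ be large and put $\omega=3c/\sqrt n$. By Proposition 1,

$$0\le W(M,s)-W(M,s-1)\le\omega\qquad\text{for }n/4\le s\le n. \tag{10}$$

Let $X_0=0$ and $X_{t+1}=X_t+\sigma_{t+1}w_t$, where $w_t$ attains the maximum defining $W(X_t,n-t)$. Then $W(X_t,n-t)$ is a martingale. The *type* of round $t+1$ is the first index $i$ with $\|w_t-v_i\|\le\eta$.

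**Moving steps to the front.** Let $\xi_k$ be a sum of $k$ fresh random signs, and define

$$\Psi^i_k(M,s)=\mathbb E\,W(M+\xi_kv_i,\,s-k),\qquad D^i_k=W-\Psi^i_k .$$

Thus $D^i_k$ is the cost to the adversary of starting with $k$ fair moves along $v_i$. We claim that for $t,k\le n/4$,

$$D^i_k(X_t,n-t)\le k\omega\Big(4\eta+\Pr\big[\text{fewer than $k$ rounds in $(t,n/4]$ have type $i$}\mid\mathcal F_t\big]\Big). \tag{11}$$

To see this, start a counter at $k_t=k$ and decrease it on each later round of type $i$, until it reaches zero. We follow $\Psi^i_{k_{t'}}(X_{t'},n-t')$ for $t\le t'\le n/4$.

On a round with move $w$ that leaves the counter at $j$, the definition of $W$ gives

$$\Psi^i_j(M,s)\ge\mathbb E\,\Psi^i_j(M+\sigma w,s-1).$$

On a round that decreases it from $j$, put $\psi=\Psi^i_{j-1}(\cdot,s-1)$, so that $\Psi^i_j(M,s)=\mathbb E\,\psi(M+\sigma v_i)$. The function

$$H_M(w)=\mathbb E\,\psi(M+\sigma w)-\psi(M)$$

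is convex and nonnegative. By (10) it is at most $\omega$ on $\mathbf{LS}$, for every $M$. The identity

$$H_M(2w)=H_{M+w}(w)+2H_M(w)+H_{M-w}(w)$$

shows that it is at most $4\omega$ on $2\mathbf{LS}$. A move of type $i$ can be written $w=(1-\eta)v_i+\eta v'$ with $\|v'\|\le2$. Hence $H_M(w)\le H_M(v_i)+4\eta\omega$, which means

$$\Psi^i_j(M,s)\ge\mathbb E\,\Psi^i_{j-1}(M+\sigma w,s-1)-4\eta\omega .$$

It follows that the conditional expectation of $D^i_{k_{t'}}(X_{t'},n-t')$ falls by at most $4\eta\omega k$ in total. At the last time $t'$, this quantity is zero if the counter is zero. Otherwise it is at most $k\omega$, by Jensen's inequality and (10). This proves (11).

**Finding a type that recurs.** Let $J=\lceil p/\eta\rceil$ and $\tau_{J+1}=\eta$. For $j=J,\ldots,1$, define

$$u_j=\tau_{j+1}/(2p),\qquad \tau_j=(\eta u_j)^2 .$$

Put $t_j=\lfloor\tau_jn\rfloor$ and $n_j=\lfloor u_jn\rfloor$. Let $i_j$ be the most frequent type in the first $t_j$ rounds, with ties broken by index.

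Say that $i_j$ *recurs* if $i_l=i_j$ for some $j<l\le J+1$. In that case at least $t_{j+1}/p-t_j\ge n_j$ rounds in $(t_j,n/4]$ have type $i_j$. On every trajectory, at most $p$ indices fail to recur. So there is a $j\le J$ for which the probability of failure is at most $p/J\le\eta$.

For this $j$, (11) gives

$$\mathbb E\,D^{i_j}_{n_j}(X_{t_j},n-t_j)\le5\eta\,n_j\omega.$$

The functions $D^i_k$ are uniformly Lipschitz, and $\mathbb E\|X_{t_j}\|=O(\sqrt{t_j})=O(\eta u_j\sqrt n)$. Therefore some $i$ satisfies

$$D^i_{n_j}(0,n-t_j)\le O(\eta u_j\sqrt n).$$

Let $n\to\infty$ along a subsequence on which $(i,j)$ is constant. Put $v=v_i$ and $\lambda^2=u_j/(1-\tau_j-u_j)\le\eta$, and let $\zeta$ be standard normal. Property 3 and the ordinary central limit theorem give

$$c\sqrt{1+\lambda^2}-\mathbb E\,U(\lambda\zeta v)\le O(\eta\lambda^2). \tag{12}$$

**From values to slopes.** Define the even functions

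$$f(x)=U(xv)+U(-xv)-2c,\qquad e(x)=cx^2-f(x).$$

Pass to the limit in $\mathbb E\,W(M+\xi_kv,n)\le W(M,n+k)$ and apply (3). This gives $\mathbb E\,U(y+\sqrt s\,\zeta v)\le U(y)+cs/2$ for all $y$ and all $s>0$. Hence $\mathbb E\,e(x+\sqrt s\,\zeta)\ge e(x)$. Every mollification of $e$ inherits this inequality and so has nonnegative second derivative. Thus $e$ is convex.

Since $e(0)=0$, the function $e$ is nonnegative and nondecreasing on $[0,\infty)$. Both $e$ and $f$ are convex and their sum is smooth, so both are continuously differentiable.

By (12), $\mathbb E\,e(\lambda\zeta)=O(\eta\lambda^2)$. Therefore $e(2\lambda)=O(\eta\lambda^2)$, and $e'(\lambda)\le e(2\lambda)/\lambda=O(\eta\lambda)$. Choosing $\eta$ small enough, we obtain $\lambda<\delta$ and

$$f'(x)\ge2cx-\delta\lambda/2\qquad\text{for }0\le x\le\lambda. \tag{13}$$

**From slopes to plays.** Let $P$ denote the left-hand side in Theorem 1. By (1),

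$$P\ge\sum_{\pm}\big[V(\pm(K+1)v,\,r-1)-V(\pm Kv,\,r)\big]. \tag{14}$$

Put $f_r(x)=V(xv,r)+V(-xv,r)-2V(0,r)$, and let $f_r'$ be its right derivative. Property 2 and convexity give

$$P\ge f_r(K+1)-f_r(K)-2V(0,r)/r\ \ge\ f_r'(K\wedge\lambda\sqrt r)-O(r^{-1/2}).$$

The convex functions $f_r(\sqrt r\,\cdot)/\sqrt r$ converge to the continuously differentiable function $f$. Their right derivatives therefore converge uniformly on $[0,\lambda]$. With (13), this proves the theorem for all $K$ once $r$ exceeds some $r_0$.

It remains to treat each $r\le r_0$. A learner can always play $-\nabla\phi(v)\in S$. So, as $K\to\infty$,

$$V(Kv,r)\le\max_{\|Y\|\le r}\big(\phi(Kv+Y)-\nabla\phi(v)\cdot Y\big)=K\phi(v)+o(1),$$

and likewise for $-v$. Since $V\ge\phi$, (14) gives $P\ge\phi(v)+\phi(-v)-o(1)$. Property 1 implies $\phi(v)+\phi(-v)\ge f'(\lambda)$, and (13) completes the proof. ∎

## C. Proof of Theorem 2

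We first construct the hovering phase.

**Lemma 2.** *Let $a,\gamma>0$. For all large $n$ there is a random loss sequence with $\mathbb E\|M_t\|\le\gamma\sqrt n$ for every $t$, such that every schedule satisfies*

$$\mathbb E\,L_t\ge\big(cI_a(n)-\gamma\big)\sqrt n\qquad\text{for }n\le t\le2n.$$

*Proof.* Let $\delta$ be small in terms of $a$ and $\gamma$.

In a symmetric game, take $v$ and $\lambda$ from Theorem 1, and let $K=\lceil\lambda\sqrt{an}\rceil$. Consider the walk on $\{-Kv,\ldots,Kv\}$ that makes the fair move $\sigma v$ at interior points and steps inward at the endpoints. Its stationary law gives each endpoint mass $1/(4K)$.

Use the first $K$ rounds, with losses in $\{0,\pm v\}$, to reach a sample from this law, and then run the walk. The first $K$ rounds change $L_t$ by $O(K)$. On every later round, the expected loss of $x^r$ is

$$\frac{\big(x^r(-Kv)-x^r(Kv)\big)\cdot v}{4K}\ \ge\ \frac c{2\sqrt{r\vee an}}-O_a\Big(\frac\delta{\sqrt n}\Big).$$

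Average over $r_t$ and sum over the rounds. All errors, and $\|M_t\|$, are $O_a(\delta\sqrt n)$.

In the basis vector game, let $R_i$ be the sum of the first $i$ terms of the sequence that cycles through $\mathbf{LS}$. Then $\|R_i\|=O(1)$. Put $u=\lceil\delta n\rceil$ and draw $j$ uniformly from $\{0,\ldots,u-1\}$. The adversary makes $j$ fair moves and then follows the cyclic sequence. This gives $\mathbb E\|M_t\|=O(\sqrt{\delta n})$.

Given $j\ge t$, the expected loss on round $t$ is zero. Given $j<t$, (2) shows that the expected loss of $x^r$ is

$$V(R_{t-j-1},\,r+j)-V(R_{t-j},\,r+j-1).$$

The average over $j$ telescopes to

$$\frac{V(0,\,r-1+(t\wedge u))-V(0,r-1)+O(1)}u .$$

This is always at least $-O(1/u)$. For $t\ge u$ and $r\le n/\delta^2$, Property 3 makes it at least $c/(2\sqrt{r+u})-o(n^{-1/2})$, uniformly in $t$ and $r$. So for $t\ge u$ and every $r$, it is at least

$$\frac c{2\sqrt{r\vee an}}-O_a\Big(\frac\delta{\sqrt n}\Big).$$

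The rounds before $u$ account for $O_a(\delta)$ of $I_a(n)$, and the lemma follows. ∎

*Proof of Theorem 2.* Assume that $\rho<\infty$, and fix $\varepsilon\in(0,c)$. Choose $z$ so that $\pm z$ lie in the convex hull of $\mathbf{LS}$ and $\phi$ is differentiable at $z$. In a symmetric game almost every $z\in\mathbf{LS}$ will do. In the basis vector game take $z=(\mathbf 1/N-e_1)/(N-1)$.

For $x\ge0$ define

$$\Delta_r(x)=V(0,r)-V(xz,r)+x\phi(z).$$

By Property 1, this function is concave, nondecreasing and uniformly Lipschitz, with $\Delta_r(0)=0$. By Properties 3 and 4, there is an $s$ such that $\Delta_r(s\sqrt r)\ge(c-\varepsilon)\sqrt r$ for all large $r$. Put $w=\lceil s\sqrt{bn}\rceil$. For large $n$, concavity and monotonicity give

$$\Delta_r(w)\ge(c-\varepsilon)\sqrt{r\wedge bn}\qquad\text{for all }r>\sqrt n. \tag{15}$$

Let $\gamma\in(0,1)$, and draw $\tau$ uniformly from $\{n,\ldots,n+m-1\}$. The adversary follows Lemma 2 for $\tau$ rounds. It then plays $w$ independent losses of mean $z$ and stops. For $0\le j\le w$ and large $n$,

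$$\mathbb E\|M_{\tau+j}-jz\|\le\gamma\sqrt n+O(\sqrt w)\le2\gamma\sqrt n. \tag{16}$$

Put $\ell=\lceil\sqrt{\gamma n}\rceil$. Since $V$ is convex, the maximum in (1) is unchanged if it is taken over the convex hull of $\mathbf{LS}$. Using the loss $-z$, and then Property 2 and convexity, we get

$$x^r(M)\cdot z\ \ge\ V(M-z,r-1)-V(M,r)\ \ge\ \frac{V(M,r)-V(M+\ell z,r)}\ell-\frac{V(0,r)}r .$$

We also have the trivial bound $x^r(M)\cdot z\ge-\phi(z)$.

Let $d_j(r)=(\Delta_r(j+\ell)-\Delta_r(j))/\ell$ for $r>\sqrt n$, and $d_j(r)=0$ otherwise. The two bounds show that, for every $r$,

$$x^r(M)\cdot z+\phi(z)\ \ge\ d_j(r)-O\big(\|M-jz\|/\ell+n^{-1/4}\big). \tag{17}$$

Telescoping and (15) give, again for every $r$,

$$\sum_{j=0}^{w-1}d_j(r)\ \ge\ (c-\varepsilon)\sqrt{r\wedge bn}-O(\ell+n^{1/4}). \tag{18}$$

Apply (17) on round $\tau+j+1$. The law of this round index is within total variation distance $w/m$ of the law of $\tau+1$, and $d_j=O(1)$. So replacing $\mathbb E\,d_j(r_{\tau+j+1})$ by $\mathbb E\,d_j(r_{\tau+1})$ for all $j$ costs $O(w^2/m)=o(\sqrt n)$ in total.

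By (16), $\mathbb E\,\phi(M_{\tau+w})\ge w\phi(z)-O(\gamma\sqrt n)$. Combining this with Lemma 2 and (16)–(18), the expected final regret is at least

$$\big(cI_a(n)+(c-\varepsilon)J_b(n)-O_{\varepsilon,b}(\sqrt\gamma)-o(1)\big)\sqrt n .$$

The game lasts $n+o(n)$ rounds, so this regret is at most $(\rho+o(1))c\sqrt n$. Recall that $J_b\le\sqrt b$. Letting $n\to\infty$, then $\gamma\to0$, and then $\varepsilon\to0$ proves the theorem. ∎

## D. Proof of Theorem 5

For the lower bound, assume that $\rho<\infty$ and let $\alpha=\sup_{a>0}\liminf_nI_a(n)$. Theorem 2 gives $\alpha\le\rho$, and $\limsup_nJ_b(n)\le\rho-\alpha$ for every $b$.

Fix $a<1$. Tile $[\sqrt a\,n,n]$, apart from $o(n)$ rounds, by consecutive windows $(s,s+m(s)]$. For each such $s$ and every $r$,

$$\frac1{\sqrt{r\vee an}}\ \ge\ \frac1{\sqrt{r\wedge bs}+a^{1/4}\sqrt s}-\frac1{\sqrt{bs}} .$$

By Jensen's inequality, the average of $\mathbb E(r_t\vee an)^{-1/2}$ over the window is at least

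$$s^{-1/2}\Big(\frac1{J_b(s)+a^{1/4}}-b^{-1/2}\Big).$$

Summing over the windows yields

$$\alpha\ge(1-a^{1/4})\Big(\frac1{\rho-\alpha+a^{1/4}}-b^{-1/2}\Big).$$

Let $a\to0$ and $b\to\infty$. We obtain $\alpha(\rho-\alpha)\ge1$, and hence $\rho\ge2$.

For the upper bound, fix $\gamma\in(0,1)$, and let $t_1=1$ and $t_{i+1}=\lceil(1+\gamma)t_i\rceil$. On rounds $t_i<t\le t_{i+1}$, use the guess $r_t=2t_i-t+1$.

Within this epoch, $L_t+V(M_t,2t_i-t)$ does not increase, by (1). It bounds the regret, by Property 2. By Property 3 and (3), passing to the next epoch raises it by at most

$$c\big(\sqrt{t_{i+1}}-\sqrt{2t_i-t_{i+1}}\big)+o(\sqrt{t_i})=c\left(\frac{\sqrt{1+\gamma}-\sqrt{1-\gamma}}{\sqrt{1+\gamma}-1}+o(1)\right)\big(\sqrt{t_{i+1}}-\sqrt{t_i}\big).$$

Summing over epochs bounds $\rho$ by the displayed fraction, which tends to $2$ as $\gamma\to0$. ∎

## E. An Example

Theorem 6 of Luo and Schapire (2014) treats the Euclidean ball with a real-valued horizon of density proportional to $T^{-2}$. It bounds the regret after $n$ rounds by $(\pi+o(1))\sqrt n$. Here both phases of the adversary can be written down, and they show that the constant $\pi$ is exact.

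**Example 1.** *Let $n$ be even. Suppose that the adversary alternates $e_1$ and $-e_1$ for $n$ rounds, and then plays $e_1$ for $\lceil n^{3/4}\rceil$ rounds. Then that algorithm has regret at least $(\pi-o(1))\sqrt n$.*

*Proof.* The algorithm plays

$$x_t=-M_{t-1}\,\mathbb E\big(\|M_{t-1}\|^2+tX+1\big)^{-1/2},$$

where $X$ has density $(1+x)^{-2}$ on $(0,\infty)$. We have $\mathbb EX^{1/2}=\mathbb EX^{-1/2}=\pi/2$.

In the first phase, odd rounds cost nothing, and an even round $t$ costs $\mathbb E(tX+2)^{-1/2}\sim\pi/(2\sqrt t)$. The total is $(\pi/2-o(1))\sqrt n$.

In the second phase, the round with $M_{t-1}=je_1$ adds $\mathbb E[1-j/\sqrt{j^2+tX+1}]$ to the regret. By Fatou's lemma, these terms sum to at least

$$(1-o(1))\sqrt n\ \mathbb E\int_0^\infty\Big(1-\frac x{\sqrt{x^2+X}}\Big)dx=(\pi/2-o(1))\sqrt n .\qquad∎$$
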